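# Datalog on Supports of Low-Rank Matrices: Boundedness and Ackermannian Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

Sato's linear algebraic evaluation of Datalog represents a relation by the non-zero entries of a real matrix, with one dimension for each constant. We ask what happens if the input relations are given in this way by bilinear forms on $\mathbb R^d$, where $d$ may be far smaller than the number $N$ of constants. We consider programs without negation or constants whose input predicates are binary and whose clause heads repeat no variable. We prove that every such program converges in a number of rounds bounded independently of $N$. Its least model again has an exact embedding, of dimension bounded independently of $N$.

We then determine the worst-case growth in $d$. Chain programs, linear or not, keep the same $d$ dimensions and take $\Theta(d^2)$ rounds. For programs of arity $k$ with at most one derived atom per body, both quantities are $d^{\Theta(d^{\lceil k/2\rceil-1})}$. In general both are $\mathrm{Ack}(\Theta(d))$, and one binary program of ten clauses attains this. As a consequence, a fixed program recovers every $N$-vertex graph from an input of dimension $O(\alpha(N))$ with auxiliary constants, where $\alpha$ is the inverse Ackermann function. No fixed program can do so from dimension $o(\alpha(N))$.

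## 1 Introduction

There are two ways to put a relational database into a vector space. Knowledge graph embeddings such as RESCAL give each constant a short vector and score a pair of constants by a bilinear form (Nickel et al. 2011). They are compact, but inference with them is usually approximate. Sato (2017) gives each of the $N$ constants its own dimension and obtains exact inference. For a class of linear programs, he solves real matrix equations and reads the least model off the non-zero entries of the solution.

In Sato's solution, only the distinction between zero and non-zero has logical meaning. That convention makes sense for short vectors too, and it raises a question:

> If the input relations are the supports of bilinear forms in dimension $d$, does the least model have such a representation in a dimension that depends on $d$ and the program, but not on $N$?

The obvious argument fails. Disjunction adds ranks and conjunction multiplies them, and recursion may repeat these operations many times. Nor can we merge indistinguishable constants. The relation $a\ne b$ is the support of the rank-two matrix $[a-b]$, yet all its rows differ.

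We show that the answer is yes for all programs without negation or constants that have binary inputs and no repeated head variables. The worst-case costs are as follows.

| Class of programs | Rounds until convergence | Dimension of the least model |
|---|---|---|
| Chain programs, including Sato's class | $\Theta(d^2)$ | $d$, with the same vectors |
| Linear programs of arity $k$ | $d^{\Theta(d^{\lceil k/2\rceil-1})}$ | $d^{\Theta(d^{\lceil k/2\rceil-1})}$ |
| All programs, or just binary ones | $\mathrm{Ack}(\Theta(d))$ | $\mathrm{Ack}(\Theta(d))$ |

Here "linear" means at most one derived atom per clause body. Each upper bound holds for every program in its class, with constants depending on the program. Each lower bound is attained by one fixed program, on inputs with non-negative scores.

The last row has two consequences. For fixed $d$, recursion can always be eliminated, and a bounded set of constants supplies the witnesses for all derivations. But once $d$ may grow like the inverse Ackermann function, a single program can decode arbitrary graphs.

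Section 2 fixes definitions. Section 3 starts from transitive closure and treats chain programs. Section 4 proves the general upper bound and identifies the combinatorial property behind it. Section 5 treats linear programs, and Section 6 constructs the Ackermannian program. Section 7 discusses earlier work and the role of our assumptions, and Section 8 concludes. Beyond elementary logic programming and linear algebra, the proofs of the numbered results use only Ramsey's theorem, once.

## 2 Preliminaries

A *program* $\mathrm{DB}$ is a finite set of definite clauses without constants or function symbols, in which the variables of each head are pairwise distinct. *Input* predicates are binary and occur in no head. The other $M$ predicates are *derived* and have positive arity. The largest of these arities is the *arity* of $\mathrm{DB}$.

An *input* consists of a finite domain $\mathcal D$ of $N\ge1$ constants and relations for the input predicates. Variables range over $\mathcal D$. We store a set $Q\subseteq\mathcal D$ as an input relation $q=Q\times\mathcal D$, and write $q(x)$ for $q(x,x)$.

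The *stage* of a derived atom in the least model is the least height of a proof tree for it, where input atoms have height 0. This is the round in which bottom-up evaluation finds the atom. The *depth* is the largest stage. If the depth is $T$, then every stage $1,\ldots,T$ occurs.

An *embedding of dimension $d$* of a family of relations consists of a vector $\mathbf u_a\in\mathbb R^d$ for each $a\in\mathcal D$ and a multilinear form $\phi_r$ for each relation $r$, such that

$$r(a_1,\ldots,a_k)\quad\text{if and only if}\quad \phi_r(\mathbf u_{a_1},\ldots,\mathbf u_{a_k})\ne0 .$$

We call this value the *score* of the atom. A binary score has the form $\mathbf u_a^T\mathbf R\mathbf u_b$ for a $d\times d$ matrix $\mathbf R$. The *dimension* of the family is the least possible $d$. One-hot vectors give $d\le N$.

Over all inputs of dimension at most $d$, with any $N$, let

- $\tau_{\mathrm{DB}}(d)$ be the supremum of the depth, and
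- $\delta_{\mathrm{DB}}(d)$ be the supremum of the dimension of the least model, input relations included.

Given an embedding, let $V\subseteq\mathbb R^{\mathcal D}$ be spanned by the $d$ coordinate functions of $a\mapsto\mathbf u_a$. The scores of $k$-linear forms are exactly the functions in $V^{\otimes k}$. Let $V_q$ be the space of functions given by polynomials of degree at most $q$ in these coordinates. Then

$$\dim V_q\le\binom{d+q}{d}\le\min\{(q+1)^d,(d+1)^q\}. \tag{1}$$

The *triangle index* of a binary relation $r$ is the largest $h$ for which there are $a_1,\ldots,a_h$ and $b_1,\ldots,b_h$ such that $r(a_i,b_i)$ holds for all $i$ and $r(a_i,b_j)$ fails whenever $i<j$. Reversing both sequences shows that transposition preserves the index.

**Lemma 1.**

(a) For any set of real functions on a finite set, the union of their supports is the support of one function in their span.

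(b) If a function on $\mathcal D^k$ is a sum of $\rho$ products of functions of one argument, its support has dimension at most $k\rho$. The dimension of a family of relations is at most the sum of their dimensions.

(c) If $f_i(z_i)\ne0$ for all $i$ and $f_i(z_j)=0$ whenever $i<j$, then the $f_i$ are linearly independent. In particular, the triangle index of a relation is at most its dimension.

*Proof:* For (a), each point of the union is a zero only of a proper subspace of the span. Finitely many proper subspaces cannot cover a real vector space. For (b), use the $k\rho$ factors as coordinates, and concatenate vectors for different relations. For (c), the matrix $[f_i(z_j)]$ is triangular with non-zero diagonal. Apply this to the functions $b\mapsto\phi_r(\mathbf u_{a_i},\mathbf u_b)$, which lie in $V$. Q.E.D.

Fix an integer $c\ge2$ that exceeds $M$ and is at least the total number of argument positions in any clause body. By induction, the leaves of a proof tree of height $t$ have at most $c^t$ argument positions in total.

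Take a proof tree of least height for an atom $p(\bar a)$ of stage $t$. We *lift* it as follows. Put $p(\bar y)$ at the root, with distinct variables $\bar y$. At each node, substitute the node's arguments for the head variables of the clause used there, and give the other variables of that clause fresh names. Since heads repeat no variable, this never identifies existing variables. Some assignment $\theta$ maps the lifted tree to the original one.

Now replace every variable outside $\bar y$ by its value under $\theta$. The leaves that still contain a variable have the forms

$$r(e,y_i),\qquad r(y_i,e),\qquad r(y_i,y_j),$$

where $e$ is a constant. We call them *tests*, and call their list a *certificate* for $p(\bar a)$. The *score* of the certificate is the product of the scores of its tests, viewed as a function of $\bar y$. The construction gives the following.

**Lemma 2.** The certificate has at most $c^t$ tests, and $\bar a$ passes them all. If $\bar b$ passes them all, then $p(\bar b)$ is derivable and has stage at most $t$. If $y_i$ occurs $q_i$ times in the tests, the score lies in $V_{q_1}\otimes\cdots\otimes V_{q_k}$, where $k$ is the arity of $p$.

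Thus each derived relation is the union of the supports of its certificate scores.

Finally, with superscripts denoting iteration, put

$$F_0(x)=x+1,\qquad F_{j+1}(x)=F_j^{\,x+1}(x),\qquad \mathrm{Ack}(n)=F_n(n),$$

and let $\alpha(N)=\min\{n:\mathrm{Ack}(n)\ge N\}$. The value $F_j(x)$ exceeds $x$ and is monotone in both $j$ and $x$. We have $F_2(x)\ge2^{x+1}$ for $x\ge1$. It follows that $F_3(x)\ge x^{x+1}$ for $x\ge2$, and that $\mathrm{Ack}(n+1)\ge2^{\mathrm{Ack}(n)}$ for $n\ge2$.

## 3 Evaluation in the embedding space

We begin with the transitive closure program

$$r_2(x,z)\leftarrow r_1(x,z),\qquad r_2(x,z)\leftarrow r_1(x,y)\wedge r_2(y,z).$$

Suppose the scores $\mathbf u_a^T\mathbf R_1\mathbf u_b$ are non-negative. Let $\mathbf U$ have rows $\mathbf u_a^T$, and put $\mathbf G=\mathbf U^T\mathbf U$. For small $\epsilon>0$,

$$\sum_{n\ge1}\epsilon^n(\mathbf U\mathbf R_1\mathbf U^T)^n=\mathbf U\,(\mathbf I-\epsilon\mathbf R_1\mathbf G)^{-1}\epsilon\mathbf R_1\,\mathbf U^T .$$

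The support of the left side is $r_2$. So Sato's solution formula works with a $d\times d$ inverse, and the vectors $\mathbf u_a$ do not change.

Scores of mixed sign can cancel in this sum. We avoid cancellation by working with spaces of matrices, which also handles non-linear recursion.

A *chain program* has only clauses of the form

$$p(x_0,x_n)\leftarrow r_1^\circ(x_0,x_1)\wedge\cdots\wedge r_n^\circ(x_{n-1},x_n),$$

where $n\ge1$, the variables are distinct, and $r^\circ$ is $r$ or its transpose. Any number of body atoms may be derived. With ground facts regarded as input, this includes Sato's class $\mathcal C_{lin}$.

**Theorem 1.** Let $\mathrm{DB}$ be a chain program. Every $d$-dimensional embedding of an input extends to the least model without changing the vectors, and $\tau_{\mathrm{DB}}(d)\le Md^2$.

From the embedding, one can compute in $O(Nd^4)+d^{O(1)}$ arithmetic operations a basis of a space $S_p$ of $d\times d$ matrices for each derived $p$, such that almost every matrix in $S_p$ represents $p$.

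*Proof:* The leaves of a lifted proof tree form a chain from one root variable to the other. Each root variable occurs once, so every certificate score lies in $V\otimes V$. Lemma 1(a) gives the embedding.

Choose one atom of each stage. By Lemmas 2 and 1(c), the chosen atoms with a given predicate have linearly independent certificate scores. There are therefore at most $d^2$ of them for each predicate.

For the computation, put $\mathcal G=\operatorname{span}\{\mathbf u_a\mathbf u_a^T:a\in\mathcal D\}$. Gaussian elimination finds a basis of $\mathcal G$ in $O(Nd^4)$ operations. For an input predicate $r$, let $S_r$ be spanned by its matrix. For the derived predicates, take the least subspaces satisfying

$$S_p\supseteq S_{r_1}^\circ\,\mathcal G\,S_{r_2}^\circ\,\mathcal G\cdots\mathcal G\,S_{r_n}^\circ$$

for every clause. A product of spaces means the span of the products of their elements. Iteration from the zero spaces increases the total dimension at most $Md^2$ times, and each round costs $d^{O(1)}$.

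By induction, $S_p$ is spanned by the matrices

$$\mathbf R_1^\circ\mathbf u_{e_1}\mathbf u_{e_1}^T\mathbf R_2^\circ\cdots\mathbf u_{e_{l-1}}\mathbf u_{e_{l-1}}^T\mathbf R_l^\circ,$$

where $r_1^\circ,\ldots,r_l^\circ$ is the chain of leaves of an unfolding of $p$, and $e_1,\ldots,e_{l-1}\in\mathcal D$. Such a matrix gives $(a,b)$ a non-zero score exactly when all leaves hold along $a,e_1,\ldots,e_{l-1},b$. Hence $p$ is the union of the supports arising from $S_p$. As in Lemma 1(a), every matrix outside finitely many proper subspaces of $S_p$ represents $p$. Q.E.D.

The order $d^2$ is attained by

$$p(x,y)\leftarrow r_0(x,y),\qquad p(x,w)\leftarrow r_1(x,y)\wedge p(y,z)\wedge r_2(z,w).$$

On $d$ constants, let $r_1$ and $r_2$ be cycles of lengths $d$ and $d-1$. Let $r_0$ contain one pair, with one component on each cycle. The depth is $d(d-1)$.

## 4 Generalization

In a general program, a root variable can occur exponentially often in a certificate. The scores then leave every fixed space $V_q$, and counting dimensions no longer proves convergence. We use a counting game instead. Its analysis is the usual argument for controlled bad sequences (McAloon 1984; Figueira et al. 2011), included here with explicit constants.

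**Lemma 3.** A game starts with fewer than $c$ tokens, each with a level in $\{0,\ldots,n\}$. Move $t=1,2,\ldots$ removes a token of some level $j$ and adds at most $c^t$ tokens of level $j-1$. It adds none if $j=0$. Then there are fewer than $F_{2n+4}(c)$ moves.

*Proof:* After $t$ moves there are at most $(c-1)+c+\cdots+c^t<c^{t+1}$ tokens. Define

$$G_0(t)=t+1,\qquad G_{j+1}(t)=G_j^{\,c^{t+1}}(t).$$

These functions are increasing and exceed their arguments. We claim that if moves $t+1,\ldots,t'$ all remove tokens of level below $j$, then $t'<G_j(t)$.

For $j=0$ there are no such moves, so the claim holds. Suppose it holds for $j$, and that moves $t+1,\ldots,t'$ remove tokens of level at most $j$. These moves create no token of level $j$. So those that remove one occur at times $t_1<\cdots<t_q$ with $q<c^{t+1}$. Put $t_0=t$ and $t_{q+1}=t'+1$. The induction hypothesis gives $t_{i+1}\le G_j(t_i)$ for each $i$. Hence $t'+1\le G_j^{q+1}(t)\le G_{j+1}(t)$, proving the claim.

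Next, $G_j(t)\le F_{2j+2}(t)$ for $t\ge c$. This is clear for $j=0$. For the induction step, put $a=2j+2$ and $y=c^{t+1}$. Then $y\le F_3(t)\le F_{a+1}(t)$, so

$$G_{j+1}(t)\le F_a^{\,y}(t)\le F_{a+1}(y)\le F_{a+1}^2(t)\le F_{a+2}(t).$$

The number of moves is therefore less than $G_{n+1}(0)\le G_{n+1}(c)\le F_{2n+4}(c)$. Q.E.D.

**Theorem 2.** For every program $\mathrm{DB}$ there is a constant $C$ such that the following hold for all $h,d\ge1$.

(a) If every input relation has triangle index at most $h$, the depth is at most $\mathrm{Ack}(Ch)$.

(b) Both $\tau_{\mathrm{DB}}(d)$ and $\delta_{\mathrm{DB}}(d)$ are at most $\mathrm{Ack}(Cd)$.

(c) Every input of dimension at most $d$ has a set $\mathcal D_0$ of at most $\mathrm{Ack}(Cd)$ constants such that each derivable atom $p(\bar a)$ has a proof using only $\mathcal D_0$ and $\bar a$.

*Proof:* (a) Let the depth be $T$. For $1\le t\le T$, choose an atom $A_t$ of stage $t$ and a certificate for it.

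A token will be a derived predicate $p$ together with a list of tests. It *covers* $p(\bar b)$ if $\bar b$ fails every test in the list. Start with one token for each derived predicate, with the empty list. We maintain that, before move $t$, all of $A_t,\ldots,A_T$ are covered.

At move $t$, remove a token covering $A_t$. For each test in the certificate of $A_t$, add a copy of the removed token with that test appended. This adds at most $c^t$ tokens. A later atom covered by the removed token has the same predicate as $A_t$ and a larger stage. By Lemma 2 it fails one of these tests, so it remains covered.

We now bound the length of a token's list $\beta_1,\ldots,\beta_g$. Let $\bar a_i$ be the argument tuple of the atom whose certificate supplied $\beta_i$. By construction, $\bar a_i$ passes $\beta_i$, while $\bar a_j$ fails $\beta_i$ for every $j>i$.

Fix an input predicate $r$ and an argument position $l$. The tests of the form $r(e,y_l)$ in the list give a triangular pattern in $r$, so there are at most $h$ of them. The same holds for the form $r(y_l,e)$. Each test $r(y_l,y_{l'})$ occurs at most once. If $\mathrm{DB}$ has arity $k$ and $M_0$ input predicates, then

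$$g\le n:=M_0(2kh+k^2).$$

Give the token level $n-g$. Lemma 3 yields $T<F_{2n+4}(c)\le\mathrm{Ack}(2n+4+c)$, which proves (a).

(b) By Lemma 1(c) and part (a), the depth is at most $T_0=\mathrm{Ack}(C_0d)$ for a constant $C_0$. Put $q=c^{T_0}$. By Lemma 2, all certificate scores lie in tensor powers of $V_q$, as do the input scores. By Lemma 1(a), a basis of $V_q$ provides coordinates for an embedding of the least model. Its dimension is at most $(c^{T_0}+1)^d$, which is at most $\mathrm{Ack}(Cd)$ for a larger constant $C$.

(c) Choose $\dim V_q$ constants whose evaluation functionals form a basis of the dual of $V_q$. Call this set $\mathcal D_0$. No non-zero function in $V_q$ vanishes on all of $\mathcal D_0$.

Take a lifted proof tree of least height for $p(\bar a)$, with its assignment $\theta$. Consider the product of all leaf scores as a function of one non-root variable, with the others fixed. This is a non-zero element of $V_q$. We can therefore move that variable into $\mathcal D_0$ while keeping every leaf true. Repeat for each non-root variable. Q.E.D.

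For a fixed program and fixed $d$, Gaussian elimination finds $\mathcal D_0$ from the embedding in $O(N)$ arithmetic operations. Each ground query can then be answered on a database of constant size. Unfolding the program to bounded depth also shows that it is equivalent, on these inputs, to a union of conjunctive queries.

Part (a) does not mention vector spaces. Its hypothesis is the right one whenever the input relations may be chosen independently.

**Proposition 1.** Let $\mathcal F$ be a family of 0-1 matrices closed under taking submatrices and under permuting rows and columns separately. Every program has bounded depth on the inputs whose adjacency matrices all lie in $\mathcal F$ if and only if the triangle index is bounded on $\mathcal F$.

*Proof:* One direction is Theorem 2(a). For the other, suppose the index is unbounded. Color the pairs $i<j$ of a large triangular pattern according to whether $r(a_j,b_i)$ holds. By Ramsey's theorem, for every $n$, the family contains either the $n\times n$ identity or the lower triangular $n\times n$ matrix of ones. In the second case, reversing rows and columns gives the upper triangular one as well.

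In both cases, two members of $\mathcal F$ have the identity as their entrywise product. Shifting their columns cyclically gives relations $r_1,r_2$ whose intersection is a directed $n$-cycle. The right-recursive program for the transitive closure of $r_1\cap r_2$ has depth $n$ on this input. Q.E.D.

## 5 Linear programs

We call a program *linear* if each body contains at most one derived atom. The bounds are then much smaller than in Theorem 2, and they increase with every second increase in arity.

**Theorem 3.** Fix $k\ge1$ and put $m=\lceil k/2\rceil-1$.

(a) Every linear program of arity $k$ satisfies $\tau_{\mathrm{DB}}(d),\ \delta_{\mathrm{DB}}(d)\le d^{O(d^m)}$ for $d\ge2$.

(b) Some linear program of arity at most $k$ satisfies $\tau_{\mathrm{DB}}(d),\ \delta_{\mathrm{DB}}(d)\ge d^{\Omega(d^m)}$ for all large $d$.

In particular, the bounds are polynomial for binary linear programs, even when their clauses are not chains.

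### 5.1 Upper bound

A proof tree of least height is now a sequence of derived atoms $A_1,\ldots,A_T$, together with input leaves. The atom $A_t$ has stage exactly $t$. Lift the tree to $B_1,\ldots,B_T$, with $B_t\theta=A_t$. *Step $t$* is the lifted clause with head $B_t$.

A variable *spans* an interval of integers if it occurs in $B_t$ for every $t$ in that interval. Variables are introduced with fresh names, so the set of $t$ for which a given variable occurs in $B_t$ is itself an interval.

For $0\le j\le k$, let $L_j$ be the supremum of the size of an interval spanned by $k-j$ distinct variables. The supremum is over all such proofs on inputs of dimension at most $d$. Then $L_k=\tau_{\mathrm{DB}}(d)$. We have $L_0\le Mk^k$, because the atoms $A_t$ are distinct. Put $L_{-1}=0$, since no atom contains $k+1$ variables.

**Lemma 4.** For $1\le j\le k$ and $\lambda=L_{j-2}+2$,

$$L_j\le(L_{j-1}+\lambda)\left(1+M(2k)^k\binom{d+c\lambda}{d}^{k}\right). \tag{2}$$

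*Proof:* Let the interval $J$ be spanned by a set $X$ of $k-j$ variables. A *window* is a subinterval of $J$ of size $\lambda$. It is *clean* if no variable outside $X$ spans it.

Suppose two windows that differ by a shift of one are spanned by variables $y,y'\notin X$ respectively. Their overlap has size $L_{j-2}+1$, so it cannot be spanned by $k-j+2$ distinct variables. Hence $y=y'$.

It follows that $L_{j-1}+1$ consecutive windows cannot all be unclean. Otherwise one variable outside $X$ would span their union, contradicting the definition of $L_{j-1}$. So every subinterval of size $L_{j-1}+\lambda$ contains a clean window. Thus $J$ contains at least

$$\left\lfloor \frac{|J|}{L_{j-1}+\lambda}\right\rfloor$$

disjoint clean windows.

The *type* of a clean window $[s,t]$ is the atom $B_t$, with its variables outside $X$ renamed in order of first occurrence. There are at most $M(2k)^k$ types. Let $\bar y$ list these variables in the same order. None of them occurs in $B_s$, because the window is clean.

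Let $f(\bar y)$ be the product of the scores of the input atoms in steps $s+1,\ldots,t$, with all other variables evaluated by $\theta$. Then $f(\bar y\theta)\ne0$, and $f$ lies in a tensor product of at most $k$ copies of $V_{c\lambda}$.

If $f(\bar b)\ne0$, change $\theta$ by assigning $\bar b$ to $\bar y$. This leaves $A_s$ unchanged and keeps the input atoms of these steps true. The resulting instance of $B_t$ therefore has stage at most $t$.

A later window $[s',t']$ of the same type ends in an instance of $B_t$ with the same values on $X$, namely $A_{t'}$. Its stage exceeds $t$, so $f$ vanishes on its tuple. By Lemma 1(c), the functions $f$ for the chosen windows of one type are linearly independent. There are at most $\binom{d+c\lambda}{d}^k$ such windows of each type, and (2) follows. Q.E.D.

*Proof of Theorem 3(a):* For $j=1,2$, the number $\lambda$ is bounded by a constant. So (1) and (2) give $L_j\le d^{O(1)}$. For $j\ge3$ they give

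$$\log (L_j+2)\le\log(L_{j-1}+2)+O\bigl(d\log(L_{j-2}+2)\bigr).$$

By induction,

$$\log(L_j+2)=O(d^{\lceil j/2\rceil-1}\log d). \tag{3}$$

Taking $j=k$ bounds the depth.

For the dimension, each unary derived relation needs only one extra coordinate. This settles $k=1$. Let $k\ge2$, and consider a derived predicate $p$ of arity at least two.

In a lifted proof, each root variable lives during an interval ending at $T$. Two root variables coexist for at most $L_{k-2}$ steps. Hence all root variables but one occur at most $cL_{k-2}$ times in the certificate. With $W=V_{cL_{k-2}}$, the score lies in one of the at most $k$ spaces

$$W\otimes\cdots\otimes W\otimes\mathbb R^{\mathcal D}\otimes W\otimes\cdots\otimes W .$$

Every function in one of these spaces is a sum of at most $(\dim W)^{k-1}$ products. By Lemma 1(a), $p$ is the support of a function in the sum of these spaces. Lemma 1(b) then bounds its dimension by $k^2(\dim W)^{k-1}$.

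For $k=2$, equation (1) gives $\dim W\le d^{O(1)}$. For $k\ge3$, equations (1) and (3) give $\dim W\le(cL_{k-2}+1)^d\le d^{O(d^m)}$. Q.E.D.

### 5.2 Lower bound

We use nested counters in the style of Stockmeyer (1974). The difficulty is that equality of digits has high dimension. Inequality has low dimension, so we test equality by excluding all values but one.

*Proof of Theorem 3(b):* For an integer $b\ge2$, define

$$n_0=b^2,\qquad \beta_\ell=n_{\ell-1}/b,\qquad n_\ell=\beta_\ell^{\,b}\qquad(1\le\ell\le m).$$

Then $n_\ell=b^{a_\ell}$, where $a_0=2$ and $a_\ell=b(a_{\ell-1}-1)\ge(b/2)a_{\ell-1}$. Thus every $\beta_\ell$ is an integer at least 2, and $n_m\ge b^{2(b/2)^m}$.

Put $D_\ell=\{0,\ldots,n_\ell-1\}$ and take $\mathcal D=D_m$. At level $\ell\ge1$, write $x[0],\ldots,x[b-1]$ for the digits of $x\in D_\ell$ in base $\beta_\ell$. Write $y\in D_{\ell-1}$ as $i\beta_\ell+j$ with $0\le j<\beta_\ell$, and say that $y$ lies in *block* $i$. The input relations are:

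- $g_0(x,x')$ and $g_1(x,x')$: both $x+1$ and $x'$ lie in $D_0$, and they agree in their first, respectively second, base-$b$ digit.
- $e_\ell(y,x')$: $y\in D_{\ell-1}$, $x'\in D_\ell$, and $x'[i]\ne j$.
- $f_\ell(y,x)$: $y\in D_{\ell-1}$, $x+1\in D_\ell$, and $(x+1)[i]\ne j$.
- The sets $\{0\}$, $\{n_{\ell-1}-1\}$, and the set of last elements of blocks, at each level.

The adjacency matrices of $g_0$ and $g_1$ have rank at most $b$. For $e_\ell$, use the score $(x'[i]-j)^2$ on the stated range and zero elsewhere. It has rank at most 3 on each of the $b$ blocks. The same applies to $f_\ell$. The input therefore has dimension $O(b)$ for fixed $m$.

We describe nondeterministic procedures $\mathrm{Inc}_\ell(x)$, whose registers hold constants. The procedure will be able to finish exactly when $x+1\in D_\ell$, and will then replace $x$ by $x+1$.

In one step, $\mathrm{Inc}_0$ replaces $x$ by an $x'$ satisfying $g_0(x,x')\wedge g_1(x,x')$. For $\ell\ge1$, $\mathrm{Inc}_\ell$ runs as follows.

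1. Guess $x'$, set $y=0$, and clear a flag.
2. Either check $e_\ell(y,x')\wedge f_\ell(y,x)$, or check that the flag is clear and set it.
3. Optionally, check that $y$ ends a block and clear the flag.
4. Either call $\mathrm{Inc}_{\ell-1}(y)$ and return to step 2, or check $y=n_{\ell-1}-1$ and discard $y$ and the flag.
5. Discard $x$ and rename $x'$ as $x$.

By induction, $y$ runs through $D_{\ell-1}$ in order. Step 5 is reachable with $(x,x')$ exactly when the conjunction in step 2 fails at most once in each block. Since $\beta_\ell\ge2$, this requires $x+1,x'\in D_\ell$. The failures in block $i$ then occur at $j=x'[i]$ and at $j=(x+1)[i]$. So step 5 is reachable exactly when $x'=x+1\in D_\ell$.

The procedure $\mathrm{Inc}_\ell$ holds at most $2\ell+1$ registers between steps. The main program sets $x=0$ and repeatedly calls $\mathrm{Inc}_m(x)$.

Its control states, including flags and pending calls, form a finite set independent of $b$. Introduce a derived predicate for each control state, with the live registers as arguments. Each transition becomes a linear clause whose input atoms express its checks. No register is copied, so no head repeats a variable. The arity is $2m+1\le k$.

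Derivations correspond to runs, so reaching $x=n_m-1$ takes at least $n_m$ stages. For $m\ge1$, the predicate for step 5 of the outermost call is the successor relation on $D_m$. Its triangle index, and hence its dimension, is at least $n_m-1$. For $m=0$, the dimension bound is trivial because the least model includes the input. Choosing $b$ proportional to $d$ completes the proof. Q.E.D.

## 6 A non-linear program with Ackermannian growth

A non-linear program can reuse a relation that it has already derived. We exploit this by building a successor relation one element at a time. The part already built enumerates the values to be excluded when we identify the next element.

### 6.1 Building a successor relation

We need a long sequence of incomparable vectors whose entries grow slowly. The following is the standard lexicographic construction, with a time coordinate added.

**Lemma 5.** Let $m\ge0$, $n=m+3$ and $1\le T\le\mathrm{Ack}(m)$. There are $w_0,\ldots,w_{T+1}\in\mathbb N^n$ with the following properties.

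(i) For $1\le t\le T$, every entry of $w_{t+1}$ is at most $t$.

(ii) If $t\ge2$ and $w_s\ge w_t$ coordinatewise, then $s=t$.

*Proof:* Define vectors $v_t$ with coordinates indexed by $m+1,\ldots,0$. Start with $v_1=(1,0,\ldots,0)$. If $v_t\ne0$, let $j$ be the least index of a non-zero coordinate. Obtain $v_{t+1}$ by decreasing coordinate $j$ by one and, if $j>0$, setting coordinate $j-1$ to $t+1$.

The sequence decreases lexicographically, so it ends at some $v_L=0$. Every entry of $v_t$ is at most $t$. Put

$$\Phi_t=\bigl(F_{m+1}^{\,v_t[m+1]}\circ\cdots\circ F_0^{\,v_t[0]}\bigr)(t).$$

A step with $j=0$ preserves $\Phi_t$. A step with $j>0$ cannot decrease it, since $F_j(t)\le F_{j-1}^{t+1}(t+1)$. Using $F_m(1)\ge m$, we get

$$L=\Phi_L\ge\Phi_1=F_m(F_m(1))\ge\mathrm{Ack}(m).$$

Set $w_0=w_1=0$ and $w_{t+1}=(v_t,t)$ for $1\le t\le T$. Property (i) is immediate. In (ii), the last coordinate forces $s\ge t$, and the lexicographic decrease forces $s\le t$. Q.E.D.

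Take the domain $\mathcal D=\{0,\ldots,T\}\times\{1,\ldots,n\}$. Write $x=(t_x,i_x)$, and call $t_x$ its *row* and $i_x$ its *column*. The input relations are given below, with a bound on the rank of a score matrix for each.

| Atom | Meaning | Rank at most |
|---|---|---|
| $\mathit{seed}(y,x)$ | $t_y=0$ and $t_x=1$ | $1$ |
| $\mathit{bot}(z)$, $\mathit{left}(z)$, $\mathit{right}(z)$ | $t_z=0$; $\ i_z=1$; $\ i_z=n$ | $1$ each |
| $\mathit{col}(y,z)$, $\mathit{next}(y,z)$ | $i_z=i_y$; $\ i_z=i_y+1$ | $n$ each |
| $e(z,x)$ | $w_{t_x}[i_z]\ne t_z$ | $3n$ |
| $f(z,y)$ | $w_{t_y+1}[i_y]\ne t_z$ | $3$ |

For $e$ and $f$, use the squared differences as scores. The score of $e$ has rank at most 3 for each value of $i_z$. For the other relations, use the adjacency matrices. The ranks sum to at most $5n+7$, so by Lemma 1(b) the input has dimension at most $10m+44$.

The program $\mathrm{DB}_*$ does not depend on $m$ or $T$:

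$$
\begin{array}{rrcl}
\text{C1} & s(y,x)&\leftarrow&\mathit{seed}(y,x)\\
\text{C2} & \mathit{row}(y,z)&\leftarrow&s(u,y)\wedge s(u,z)\\
\text{C3} & \mathit{up}(z,z')&\leftarrow&s(z,z')\wedge\mathit{col}(z,z')\\
\text{C4} & \mathit{ge}(z,x)&\leftarrow&\mathit{bot}(z)\\
\text{C5} & \mathit{ge}(z',x)&\leftarrow&\mathit{ge}(z,x)\wedge e(z,x)\wedge\mathit{up}(z,z')\\
\text{C6} & \mathit{le}(z,y)&\leftarrow&\mathit{row}(z,y)\wedge\mathit{col}(z,y)\\
\text{C7} & \mathit{le}(z,y)&\leftarrow&\mathit{le}(z',y)\wedge f(z',y)\wedge\mathit{up}(z,z')\\
\text{C8} & \mathit{all}(y,x)&\leftarrow&\mathit{left}(y)\wedge\mathit{le}(z,y)\wedge\mathit{ge}(z,x)\\
\text{C9} & \mathit{all}(y',x)&\leftarrow&\mathit{all}(y,x)\wedge\mathit{row}(y,y')\wedge\mathit{next}(y,y')\wedge\mathit{le}(z,y')\wedge\mathit{ge}(z,x)\\
\text{C10} & s(y,x)&\leftarrow&\mathit{row}(y,y')\wedge\mathit{right}(y')\wedge\mathit{all}(y',x).
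\end{array}
$$

**Lemma 6.** On this input, $s(y,x)$ is derivable if and only if $t_x=t_y+1$.

*Proof:* For soundness, we check that derivable atoms satisfy the following conditions.

| Atom | Condition |
|---|---|
| $s(y,x)$ | $t_x=t_y+1$ |
| $\mathit{row}(y,z)$ | $t_y=t_z\ge1$ |
| $\mathit{up}(z,z')$ | $z'=(t_z+1,i_z)$ |
| $\mathit{ge}(z,x)$ | $w_{t_x}[i_z]\ge t_z$ |
| $\mathit{le}(z,y)$ | $t_y\ge1$, $\ i_z=i_y$, and $w_{t_y+1}[i_y]\le t_z$ |
| $\mathit{all}(y,x)$ | $t_y\ge1$, and $w_{t_x}[i]\ge w_{t_y+1}[i]$ for all $i\le i_y$ |

Clauses C1–C4 clearly preserve these conditions. In C5, an integer that is at least $t_z$ and differs from $t_z$ is at least $t_z+1$. Clause C7 is the same argument in the downward direction. In C6 we have $z=y$ and $t_y\ge1$, so Lemma 5(i) applies.

In C8 and C9, the atoms $\mathit{le}$ and $\mathit{ge}$ together give the required inequality for one more column. In C10 we have $t_y\ge1$ and $w_{t_x}\ge w_{t_y+1}$. Lemma 5(ii) then gives $t_x=t_y+1$.

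For completeness, C1 connects row 0 to row 1. Suppose $s$ connects all consecutive rows through row $t$, where $1\le t<T$. Then $\mathit{up}$ is available through row $t$, and $\mathit{row}$ relates all constants of row $t$.

Let $x$ lie in row $t+1$. For each column $i$, put $j=w_{t+1}[i]$ and $z=(j,i)$. Lemma 5(i) gives $j\le t$.

- Clause C4 and $j$ applications of C5 derive $\mathit{ge}(z,x)$. They exclude the values $0,\ldots,j-1$.
- Clause C6 and $t-j$ applications of C7 derive $\mathit{le}(z,(t,i))$. They exclude the values $t,\ldots,j+1$.

Now C8 and C9 derive $\mathit{all}((t,n),x)$. Finally, C10 derives $s(y,x)$ for every $y$ in row $t$. Q.E.D.

**Theorem 4.** For every $m\ge0$, the binary program $\mathrm{DB}_*$ satisfies

$$\tau_{\mathrm{DB}_*}(10m+44)\ge\mathrm{Ack}(m),\qquad \delta_{\mathrm{DB}_*}(10m+44)\ge\mathrm{Ack}(m).$$

*Proof:* Take $T=\mathrm{Ack}(m)$. By Lemma 6, the relation $s$ contains a $T\times T$ identity submatrix, so its dimension is at least $T$.

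An atom $s(y,x)$ with $t_y\ge1$ can only be derived by C10. Through C2, this requires an earlier atom $s(u,y)$ with $t_u=t_y-1$. So the depth is at least $T$. Q.E.D.

With Theorem 2, both quantities are $\mathrm{Ack}(\Theta(d))$ for $\mathrm{DB}_*$. In particular, neither has a primitive recursive upper bound.

### 6.2 Decoding an arbitrary graph

Once a successor relation is available, a program can recover equality from inequality. This determines how few dimensions suffice to store a graph when a fixed program may serve as the decoder.

**Theorem 5.**

(a) There is a fixed binary program with the following property. For every directed graph with $N\ge2$ vertices and $E$ edges, some input of dimension $O(\alpha(N))$ makes the derived predicate $\mathit{out}$ exactly its edge relation. The input has $O((N+E)\alpha(N))$ constants, including the vertices. The entries of its embedding are integers of $O(\log N)$ bits.

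(b) For any fixed program, an input from which it derives a directed $N$-cycle has dimension $\Omega(\alpha(N))$, however many auxiliary constants it has.

*Proof:* (a) Use the preceding input with $T=\max(N,E)$ and $m=\alpha(T)$. Since $T\le N^2$, we have $m\le\alpha(N)+O(1)$. Identify vertex $j\in\{1,\ldots,N\}$ with the constant $(j,1)$.

List the edges as $(\gamma_1(t),\gamma_2(t))$ for $1\le t\le E$, and put $\gamma_1(t)=\gamma_2(t)=0$ for the other rows. Add the set $\mathit{vert}$ of vertices and the set $\mathit{top}$ of constants in row $T$. For $l=1,2$, add the relation $\mathit{ne}_l(z,x)$, meaning $t_z\ne\gamma_l(t_x)$. With squared differences as scores, these additions cost $O(1)$ dimensions. Expanding the squares shows that all entries of the embedding can be integers of magnitude $O(T^2)$.

Extend $\mathrm{DB}_*$ by the following clauses, for $l=1,2$:

$$
\begin{aligned}
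\mathit{lo}_l(z,x)&\leftarrow\mathit{bot}(z),&
\mathit{lo}_l(z',x)&\leftarrow\mathit{lo}_l(z,x)\wedge\mathit{ne}_l(z,x)\wedge s(z,z'),\\
\mathit{hi}_l(z,x)&\leftarrow\mathit{top}(z),&
\mathit{hi}_l(z,x)&\leftarrow\mathit{hi}_l(z',x)\wedge\mathit{ne}_l(z',x)\wedge s(z,z').
\end{aligned}
$$

By Lemma 6, $\mathit{lo}_l(z,x)$ holds exactly when $t_z\le\gamma_l(t_x)$. Likewise, $\mathit{hi}_l(z,x)$ holds exactly when $t_z\ge\gamma_l(t_x)$. Hence the clause

$$\mathit{out}(y,z)\leftarrow\mathit{vert}(y)\wedge\mathit{vert}(z)\wedge\mathit{lo}_1(y,x)\wedge\mathit{hi}_1(y,x)\wedge\mathit{lo}_2(z,x)\wedge\mathit{hi}_2(z,x)$$

derives exactly the edges. There are $(T+1)(m+3)$ constants.

(b) A directed $N$-cycle has triangle index $N$. If the input has dimension $d$, then Lemma 1(c) and Theorem 2(b) give $N\le\mathrm{Ack}(Cd)$. Hence $d\ge\alpha(N)/C$. Q.E.D.

## 7 Related work and discussion

Sato (2017) proves that the supports of solutions to linear matrix equations give least models for $\mathcal C_{lin}$. His matrices are $N\times N$. He also observes that RESCAL works in low dimension but does not address exact inference. For a single binary relation, our dimension is within a factor of two of its nondeterministic rank or support rank (de Wolf 2003; Cohn and Umans 2013).

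Composing relations by multiplying their embedding matrices is familiar from path queries (Guu et al. 2015). The subspace iteration in Theorem 1 is the classical method for testing whether a weighted automaton is zero (Schützenberger 1961; Tzeng 1992). We regard that theorem as the baseline for the later ones.

Gutiérrez-Basulto and Schockaert (2018) ask whether rules can hold on an entire embedding space. They prove limitations of bilinear models with inequality thresholds, and positive results for convex regions. We ask instead how the dimension of an exact representation changes from the input to the least model.

LoRaLog (2026) uses low-rank Boolean factorizations to make probabilistic Datalog tractable. In a deterministic input of Boolean rank $d$, there are only $2^{O(d)}$ distinguishable constants, so boundedness is immediate. Supports of low-rank real matrices have no such bound. Theorem 4 shows that the distinction changes the number of rounds from exponential to Ackermannian.

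The triangle index is the semi-ladder index of the complementary relation. Fabiański et al. (2019) show that bounded semi-ladder index is preserved by a fixed positive Boolean combination, and use it to bound the rounds of search algorithms. In Theorem 2, the combinations grow with every round of the recursion. Grohe and Schwandtner (2009) prove that every Datalog program is bounded on linear orders. Their result concerns a single order, whereas the converse in Proposition 1 uses two independently chosen relations.

Ackermannian bounds are known for controlled bad sequences (McAloon 1984; Figueira et al. 2011), chains of polynomial ideals (Moreno Socías 1992), and polynomial automata (Benedikt et al. 2017). Lemmas 3 and 5 belong to this line of work. The new step in Theorem 4 is to make one fixed binary program traverse such a sequence, using only low-rank inputs. We know of no earlier bounds on the depth or the output dimension of general Datalog programs in terms of support rank.

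Our assumptions cannot simply be dropped.

- **Scores must vanish on false atoms.** Suppose negative scores also meant "false". The rank-three score $1-2(b-a-1)^2$ would then represent the successor relation, on which transitive closure has unbounded depth. All our lower-bound inputs have non-negative scores, so they are valid under Sato's threshold at zero.
- **Negation is excluded.** The complement of the successor relation is the support of the rank-two matrix $[b-a-1]$.
- **Heads must not repeat variables for the dimension bounds to hold.** The clause $p(x,x)\leftarrow q(x)$ can create the identity relation. Sato's same-generation program contains the identity as an input. Its answer is the union of the identity and the relation obtained from derivations with at least one recursive step. A chain program over the parent relation alone defines the latter, so Theorem 1 applies to it.

Sato's notion of linearity allows several atoms from lower layers in one body. For binary programs of that kind, applying Theorem 3(a) layer by layer still gives polynomial bounds. Our bounds for higher arity use the stricter definition in Section 5.

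Finally, the results concern exact embeddings. A sparse graph with a large induced matching has large dimension, and Theorem 5 lowers that dimension only by adding constants and a decoder. We prove nothing here about approximate or learned embeddings.

## 8 Conclusion

For programs without negation, constants or repeated head variables, a $d$-dimensional support representation of the binary input relations bounds both the number of rounds and the dimension of the least model, regardless of the number of constants. Chain programs can be evaluated in the original $d$ dimensions. Linear programs of arity $k$ have worst-case growth $d^{\Theta(d^{\lceil k/2\rceil-1})}$. General programs have Ackermannian worst-case growth, already with binary predicates. Correspondingly, $\Theta(\alpha(N))$ dimensions are necessary and sufficient for a fixed program to recover every $N$-vertex graph, when auxiliary constants are allowed.
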